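\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qp}{\mathbb{Q}^+}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\conp}{\textsf{coNP}}

\title{Complexity of Hierarchical Preference Inference\\
with an Unknown Operation on a Bounded Cost Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical preference model, criteria are grouped into levels of equal importance. The costs within a level are combined by an associative, commutative and monotonic operation, and the levels are compared lexicographically. Wilson, George and O'Sullivan showed that preference inference is polynomial when the groups and the operation are given. We ask how far this extends when the groups are given but the operation is not, so that an inference has to be valid for every operation. The problem remains polynomial if all costs are $0$ or $1$. It is \conp-complete for costs in $\{0,\ldots,k\}$, for every fixed $k\ge2$, even if all statements are non-strict. If there is only one group, strict statements make a difference. With them, the problem is \conp-complete for every fixed $k\ge10$. Without them, it is polynomial for every fixed $k$, with degree $2^{O(k^2\log k)}$, and the degree cannot be reduced to $2^{o(k)}$ unless the Exponential Time Hypothesis fails. The main upper bounds come from a structure theorem: every threshold of such an operation, viewed as a set of vectors of cost counts, is linearly separable on each residue class of a modulus that is at most $2k$.
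\end{abstract}

\section{Introduction}

A decision support system usually sees only a few of a user's preferences and has to infer others. It can do so by fixing a class of preference models and accepting the statements that hold in all models that agree with the observations. The conclusions are only as reliable as the assumptions that define the class. It is therefore useful to know which assumptions can be dropped without losing efficient inference.

Wilson, George and O'Sullivan \cite{WGO} studied this form of inference for HCLP models, which are named after Hierarchical Constraint Logic Programming \cite{WB}. Such a model ranks groups of equally important criteria, and combines the costs in a group using an operation $\oplus$. They proved that inference is \conp-complete if the groups are unknown and have size at most $t$, for any $t\ge2$. They also proved that it is polynomial if the groups are the classes of a given equivalence relation. Both results hold for every associative, commutative and monotonic $\oplus$ with identity $0$, but the algorithm has to be told which operation the user applies. Later work, on search algorithms \cite{GWO} and on reconciling the preferences of several people \cite{GO}, also fixes the operation.

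This assumption can be hard to justify. When costs are grades such as ``no problem'', ``minor problem'' and ``major problem'', the system may not know whether two minor problems are worse than one major problem. In this paper we leave the operation unknown, and accept an inference only if it is valid for all operations. Costs come from a scale $\{0,\ldots,k\}$. The groups are part of the input, with no bound on their number or size.

We show that the polynomial result of \cite{WGO} extends to two-point scales and, unless $\textsf{P}=\np$, no further: inference is \conp-complete for every fixed $k\ge2$. Membership in \conp\ is the harder half of this. A table of combined costs for the multisets in the input is not an evident certificate, because one still has to know that it extends to an associative and monotonic operation. We also examine the case of a single group, where the operation is all that has to be found. There, inference from strict statements is \conp-complete on the scale $\{0,\ldots,10\}$, whereas inference with non-strict statements is polynomial on every fixed scale. Under the Exponential Time Hypothesis (ETH), the degree of this polynomial cannot be subexponential in $k$.

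It has long been known that an ordering which is compatible with combination need not come from additive weights; see Kraft, Pratt and Seidenberg \cite{KPS} for sets, and Evans et al.\ \cite{Evans} for totally ordered commutative monoids. Reasoning about all such monoids is closely related to the fuzzy logic MTL, for which Balasubramanian, Greati and Ramanayake \cite{BGR} give an Ackermannian upper bound. Our results concern a bounded number of generators, one for each non-zero cost. We know of no earlier complexity classification for this case.

Section~\ref{sec:logic} defines the inference problem and states the results. Section~\ref{sec:profiles} characterises the sets of comparisons that some operation satisfies. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:discussion} discusses what remains open.

\section{A Preference Logic with an Unknown Operation}
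\label{sec:logic}

The definitions follow \cite{WGO}, except that we quantify over the operation. We write $\Qp$ for the non-negative rationals and $\N$ for the non-negative integers. Logarithms have base two.

\paragraph{Operations and evaluations:}
An \emph{operation} is an associative and commutative binary operation $\oplus$ on $\Qp$ that has identity $0$ and is monotonic: $x\le x'$ implies $x\oplus y\le x'\oplus y$. It is \emph{strictly monotonic} if $x<x'$ implies $x\oplus y<x'\oplus y$.

We are given a finite set $\A$ of alternatives, a finite family $\C$ of evaluations $c:\A\to\{0,\ldots,k\}$, and an equivalence relation $\equiv$ on $\C$. Two evaluations may have the same values. (This can be avoided by adding alternatives that occur in no statement.)

\paragraph{Models and statements:}
A \emph{model} $H$ is a possibly empty sequence of distinct $\equiv$-classes, called its \emph{levels}. The cost of $\alpha$ on a class $E$ is $\bigoplus_{c\in E}c(\alpha)$. The pair $(\oplus,H)$ satisfies the \emph{strict} statement $\alpha<\beta$ if the costs of $\alpha$ and $\beta$ differ on some level, and $\alpha$ has the smaller cost on the first such level. It satisfies the \emph{non-strict} statement $\alpha\le\beta$ if it does not satisfy $\beta<\alpha$. Thus $\alpha\le\beta$ and $\beta<\alpha$ are negations of each other.

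\paragraph{Deduction and consistency:}
A set $\Gamma$ of statements is \emph{consistent} if some pair $(\oplus,H)$ satisfies all of them. We write $\Gamma\models\varphi$ if every such pair satisfies $\varphi$, that is, if $\Gamma\cup\{\neg\varphi\}$ is inconsistent. In the notation of \cite{WGO}, this says that $\Gamma\models^{\oplus}_{\C(\equiv)}\varphi$ for every $\oplus$.

\medskip\noindent
\textsc{Operation-Free Deduction}: given $\A$, $\C$, $\equiv$, $\Gamma$ and $\varphi$, decide whether $\Gamma\models\varphi$.
\medskip

We write $|I|$ for the size of an instance, with the costs listed in a table. The choice of $1,\ldots,k$ as the non-zero costs is only a normalisation, since operations can be transported along any increasing bijection of $\Qp$.

\begin{theorem}\label{th:main}
\textsc{Operation-Free Deduction} is polynomial for $k=1$. It is \conp-complete for every fixed $k\ge2$, even if $\Gamma$ and $\varphi$ are non-strict. If only strictly monotonic operations are admitted, it is polynomial for every fixed $k$.
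\end{theorem}

\begin{theorem}\label{th:one}
Consider \textsc{Operation-Free Deduction} when $\equiv$ has a single class.
\begin{itemize}
\item[(i)] It is \conp-complete for every fixed $k\ge10$.
\item[(ii)] It is polynomial if $k$ and the number of strict statements are fixed. If $\Gamma$ and $\varphi$ are non-strict, it can be solved in time $f(k)\,|I|^{2^{O(k^2\log k)}}$ for a computable function $f$.
\item[(iii)] If $\Gamma$ and $\varphi$ are non-strict and $k$ is part of the input, it is \conp-hard even for $k=O(\log|I|)$. Unless ETH fails, it cannot then be solved in time $f(k)\,|I|^{2^{o(k)}}$ for any computable function $f$.
\end{itemize}
\end{theorem}

\subsubsection*{Example}
Take one class of three evaluations, and alternatives with cost vectors
\[
\alpha=(2,0,0),\qquad \beta=(1,1,0),\qquad \gamma=(2,1,0),\qquad \delta=(1,1,1).
\]
The statement $\alpha<\beta$ says that $2<1\oplus1$, which rules out both addition and maximum. Combining each side with $1$ shows that $\alpha<\beta\models\gamma\le\delta$. With a strictly monotonic operation we could also conclude $\gamma<\delta$. In general we cannot. The operation with $x\oplus y=\max(x,y,3)$ for positive $x$ and $y$ satisfies $\alpha<\beta$, and gives both $\gamma$ and $\delta$ the cost $3$.

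\section{Comparisons between Cost Profiles}
\label{sec:profiles}

The \emph{profile} of $\alpha$ on a class $E$ is the vector $x\in\N^k$ in which $x_j$ is the number of $c\in E$ with $c(\alpha)=j$. Let $|x|=\sum_jx_j$, let $e_1,\ldots,e_k$ be the unit vectors, and let $e_0=0$. Given an operation, we write $\val(x)$ for the combined cost of profile $x$. Then $\val(e_j)=j$ and $\val(x+y)=\val(x)\oplus\val(y)$.

A \emph{system} $\Delta$ is a finite set of formal comparisons $a\preceq b$ and $c\prec d$ between vectors of $\N^k$. We write $a\approx b$ for the pair $a\preceq b$, $b\preceq a$. Every system is understood to contain the \emph{scale comparisons} $e_{j-1}\prec e_j$ for $j=1,\ldots,k$. A system is \emph{realisable} if some operation gives $\val(a)\le\val(b)$ for all its non-strict comparisons and $\val(c)<\val(d)$ for all its strict ones.

Suppose that there is one class. A set of non-strict statements is satisfied by the empty model. Any other set of statements is consistent if and only if the corresponding system of comparisons between profiles is realisable. Every system whose vectors satisfy $|x|\le n$ arises in this way with $n$ evaluations, by padding with zero costs.

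We now replace operations by families of sets, with one set for each strict comparison.

\begin{definition}
An \emph{ascent} of a family of subsets of $\N^k$ is a vector $r-p$, where $r\in U$ and $p\in\N^k\setminus U$ for some member $U$. The family is \emph{coherent} if there is no $v$ such that both $v$ and $-v$ are ascents.
\end{definition}

We use two equivalent forms of coherence, in which $U$ and $U'$ are any members and all points lie in $\N^k$.
\begin{itemize}
\item[(C1)] If $x\in U$, $v$ is an ascent and $x+v\in\N^k$, then $x+v\in U$.
\item[(C2)] There are no $r\in U$, $p\notin U$, $r'\in U'$, $p'\notin U'$ with $r+r'=p+p'$.
\end{itemize}
For a single set, (C2) is the $2$-asummability condition of threshold logic \cite{Muroga}.

\begin{definition}
Let $c_i\prec d_i$, for $i=1,\ldots,s$, be the strict comparisons of $\Delta$. A \emph{witness} for $\Delta$ is a coherent family $U_1,\ldots,U_s$ such that, for each $i$,
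\begin{itemize}
\item[(a)] $c_i\notin U_i$ and $d_i\in U_i$;
\item[(b)] if $a\preceq b$ is in $\Delta$, $z\in\N^k$ and $a+z\in U_i$, then $b+z\in U_i$.
\end{itemize}
\end{definition}

Each vector $e_j-e_{j-1}$ is an ascent of any witness. By (C1), membership in $U_i$ is therefore preserved when a summand $e_j$ is replaced by $e_{j'}$ with $j'>j$. Taking $j=0$ shows that $U_i$ is upward closed.

The use of Dickson's lemma in the next proof is familiar from finite embeddability results for ordered algebras \cite{BvA}.

\begin{lemma}\label{le:witness}
A system is realisable if and only if it has a witness.
\end{lemma}

\begin{proof}
Given an operation that realises $\Delta$, let $U_i=\{x:\val(x)>\val(c_i)\}$. Condition (a) is immediate and (b) follows from monotonicity. Let $v=r-p$ be an ascent, with positive and negative parts $v^+,v^-\in\N^k$. Then $r=z+v^+$ and $p=z+v^-$ for some $z\in\N^k$. Since $\val(p)<\val(r)$, monotonicity gives $\val(v^-)<\val(v^+)$. This cannot hold for both $v$ and $-v$.

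Conversely, given a witness, write $x\sqsubseteq y$ if $x+z\in U_i$ implies $y+z\in U_i$ for all $i$ and all $z\in\N^k$. This is a pre-order that is preserved by addition. It is total, because $x\not\sqsubseteq y$ makes $x-y$ an ascent. By (a) and (b) it satisfies every comparison of $\Delta$, the strict ones strictly. By Dickson's lemma, each $U_i$ has finitely many minimal elements. If $T$ bounds their coordinates, then lowering to $T$ the coordinates of $x$ that exceed $T$ gives a vector equivalent to $x$. The equivalence classes thus form a finite totally ordered commutative monoid $(M,\circ)$ whose least element is the identity.

Identify $M$ with a subset of $\Qp$, preserving order, so that the class of $e_j$ becomes $j$ for $j=0,\ldots,k$. Let $\mu=\max M$, and for $x\le\mu$ let $\hat x$ be the least element of $M$ that is at least $x$. Put $x\oplus0=0\oplus x=x$, and for positive $x,y$ put
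\[
x\oplus y=\begin{cases}\hat x\circ\hat y&\text{if }x,y\le\mu,\\ \max(x,y)&\text{otherwise.}\end{cases}
\]
This is commutative. It is monotonic because $\circ$ is, and because $\max(x,y)\le\hat x\circ\hat y\le\mu$ in the first case. For three positive arguments, both bracketings give $\hat x\circ\hat y\circ\hat z$ if all are at most $\mu$, and both give the maximum otherwise. Hence $\oplus$ is an operation. It extends $\circ$, so it realises $\Delta$.
\end{proof}

The operation just constructed uses only a finite table and maximum. The requirement in \cite{WGO} that operations be efficiently computable therefore makes no difference to $\models$.

In the reductions we first order profiles by a linear map $\pi:\Z^k\to\Z^l$, with $\Z^l$ ordered lexicographically, and then decide the ties. A \emph{fibre} is a set of the form $\{x\in\N^k:\pi(x)=\tau\}$.

\begin{lemma}\label{le:fibre}
Suppose that $\pi(a)=\pi(b)$ for every $a\preceq b$ in $\Delta$, and that $\pi(c_i)\le\pi(d_i)$ for every $i$. For each $i$ with $\pi(c_i)=\pi(d_i)$, let $F_i$ be the fibre of $c_i$, and let $V_i\subseteq F_i$ satisfy (a) and (b) in place of $U_i$. Suppose also that
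\begin{itemize}
\item[(c)] there are no $i,j$ and $r\in V_i$, $p\in F_i\setminus V_i$, $r'\in V_j$, $p'\in F_j\setminus V_j$ with $r+r'=p+p'$.
\end{itemize}
Then $\Delta$ is realisable.
\end{lemma}

\begin{proof}
Put $V_i=\emptyset$ for the remaining $i$, and let $U_i=V_i\cup\{x:\pi(x)>\pi(c_i)\}$. These sets satisfy (a) and (b). Every ascent $v$ has $\pi(v)\ge0$, with equality only if $v=r-p$ for some $r\in V_i$ and $p\in F_i\setminus V_i$. So (c) gives coherence, and Lemma~\ref{le:witness} applies.
\end{proof}

Our maps $\pi$ will have non-negative matrices with distinct non-zero columns. We always number the coordinates in increasing order of their columns. Then $\pi(e_{j-1})<\pi(e_j)$, so the scale comparisons need no further attention.

\section{Proving the Lower Bounds}
\label{sec:lower}

\subsection{Three Cost Values}

Let $k=2$, and consider a 3-SAT instance with variables $P_1,\ldots,P_m$. The idea is that an operation can regard one cost $2$ as worse than two costs $1$ in some contexts, and as equally bad in others. We use $m$ contexts, none of which contains another, to store a truth assignment. For $i=1,\ldots,m$, let
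\[
a_i=(m-i+2,\ i),\qquad b_i=(m-i,\ i+1).
\]

\begin{lemma}\label{le:switch}
For every $S\subseteq\{1,\ldots,m\}$, the system with $a_i\approx b_i$ for $i\in S$, and $a_i\prec b_i$ for $i\notin S$, is realisable.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:fibre} with $\pi(x)=x_1+2x_2$. For $i\notin S$, let $V_i$ consist of the points $x$ in the fibre of $a_i$ with $x_2>i$. Condition (a) holds. So does (c), since $r+r'$ has a larger second coordinate than $p+p'$. For (b), suppose that $j\in S$ and that exactly one of $a_j+z$ and $b_j+z$ lies in $V_i$. Then $a_j+z$ is in the fibre of $a_i$ and has second coordinate $i$, so it equals $a_i$. Thus $z=(j-i,i-j)$, which forces $j=i$. This contradicts $i\notin S$.
\end{proof}

The encoding of clauses below, with a last evaluation that opposes every clause statement, is adapted from \cite{WGO}.

\paragraph{The classes and the query:}
For each variable there are two classes $E_i^+$ and $E_i^-$, each with $m+2$ evaluations. A further class $E^*$ has one evaluation. We specify alternatives by their profiles, and profiles that are not mentioned are zero. Alternative $\alpha$ has profile $e_1$ on $E^*$, and $\beta$ is zero everywhere. Thus $\beta<\alpha$ is satisfied if and only if $E^*$ is a level.

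\paragraph{The construction of $\Gamma_1$:}
Let $\gamma_i$ and $\delta_i$ have profiles $a_i$ and $b_i$, respectively, on $E_i^+$. The set $\Gamma_1$ contains $\gamma_i\le\delta_i$ and $\delta_i\le\gamma_i$ for every $i$. It is satisfied if and only if $\val(a_i)=\val(b_i)$ whenever $E_i^+$ is a level.

\paragraph{The construction of $\Gamma_2$:}
For clause $j$, the set $\Gamma_2$ contains $\theta_j\le\tau_j$. The profiles of $\theta_j$ and $\tau_j$ are, respectively,
\begin{itemize}
\item $0$ and $e_1$ on $E_i^+$, if the clause contains $P_i$;
\item $a_i$ and $b_i$ on $E_i^-$, if the clause contains $\neg P_i$;
\item $e_1$ and $0$ on $E^*$.
\end{itemize}

\begin{proposition}\label{pr:three}
The 3-SAT instance is satisfiable if and only if $\Gamma_1\cup\Gamma_2\not\models\alpha\le\beta$.
\end{proposition}

\begin{proof}
Suppose that $(\oplus,H)$ satisfies $\Gamma_1\cup\Gamma_2$ and $\beta<\alpha$. Make $P_i$ true exactly when $\val(a_i)=\val(b_i)$. The class $E^*$ is a level, and $\theta_j$ costs more than $\tau_j$ on it. So $\theta_j$ costs less than $\tau_j$ on some earlier level. If this level is $E_i^+$, then the clause contains $P_i$, which is true by $\Gamma_1$. If it is $E_i^-$, then the clause contains $\neg P_i$ and $\val(a_i)<\val(b_i)$, so $P_i$ is false. Every clause is therefore satisfied.

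Conversely, let $S$ index the true variables of a satisfying assignment, and take an operation from Lemma~\ref{le:switch}. Let $H$ list the classes $E_i^+$ with $i\in S$, then the classes $E_i^-$ with $i\notin S$, and finally $E^*$. This satisfies $\Gamma_1$ and $\beta<\alpha$. On the levels before $E^*$, the cost of $\theta_j$ is at most that of $\tau_j$, and it is smaller on the level of any true literal of clause $j$. Hence $\Gamma_2$ is satisfied too.
\end{proof}

The construction takes polynomial time, which proves the hardness part of Theorem~\ref{th:main}. In Lemma~\ref{le:switch} we could also have required $x\prec y$ for all profiles with $|x|,|y|\le m+2$ and $\pi(x)<\pi(y)$. So the problem stays hard even if the user is known to compare the costs on a class by their sum whenever the sums differ.

\subsection{One Class and Strict Statements}

With one class, the choice of levels is no longer available, and the clauses have to be encoded in the operation itself. We need many comparisons that can be decided independently although they use the same few costs. The following gadget provides them. It is in the spirit of Bresinsky's semigroups with four generators and arbitrarily many defining relations \cite{Bres}.

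\paragraph{Register gadgets:}
Take pairwise coprime integers $L_a\ge2$, indexed by $a$, with product $W$. The gadget has two coordinates $u_a,u'_a$ for each $a$, which form \emph{register} $a$, of \emph{size} $L_a$. Its two linear forms are
\[
\sum_a\frac{W}{L_a}(u_a+u'_a)\qquad\text{and}\qquad\sum_au'_a .
\]
For $0\le j\le\min_aL_a$, let $X_j^a$ be the vector with $u_a=L_a-j$, $u'_a=j$, and zero in the other registers.

\begin{lemma}\label{le:register}
For $0\le j\le\min_aL_a$, the non-negative integer vectors on which the two forms equal $W$ and $j$ are exactly the vectors $X_j^a$. If $a\ne a'$, then $X_j^a-X_j^{a'}$ determines $j$, $a$ and $a'$.
\end{lemma}

\begin{proof}
Reducing the first equation modulo $L_a$ shows that $L_a$ divides $u_a+u'_a$. The integers $(u_a+u'_a)/L_a$ then sum to $1$, so exactly one register is used. The second equation fixes its contents. For the last claim, the positive and negative parts of the difference are $X_j^a$ and $X_j^{a'}$.
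\end{proof}

\paragraph{The construction of the system:}
Consider a 3-SAT instance with at most $m$ variables and at most $m$ clauses, where $m\ge2$ and each clause has three distinct variables. We use one gadget with register sizes $2m-1$, $2m$, $2m+1$ and vectors $X_j^a$, for $a\in\Z_3$. On separate coordinates we use a second gadget, with sizes $2m$, $2m+1$ and vectors $Y_i^b$, for $b\in\{0,1\}$. This makes $k=10$. Let $\pi$ consist of the four linear forms.

Index the positions in each clause by $\Z_3$. If the literal in position $a$ of clause $j$ is satisfied by $P_i=b$, we include the comparison
\begin{equation}\label{eq:clause}
X_j^{a+1}+Y_i^{1-b}\ \prec\ X_j^{a}+Y_i^{b}.
\end{equation}

\begin{proposition}\label{pr:ten}
This system is realisable if and only if the 3-SAT instance is satisfiable.
\end{proposition}

\begin{proof}
Given a realising operation, set $P_i=1$ exactly when $\val(Y_i^0)<\val(Y_i^1)$. In clause $j$, choose the position $a$ that minimises $\val(X_j^a)$. By (\ref{eq:clause}) and monotonicity, $\val(Y_i^{1-b})<\val(Y_i^b)$. Hence $P_i=b$, and the clause is satisfied.

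Conversely, take a satisfying assignment, and choose a satisfied position $a_j$ in each clause $j$. Give positions $a_j$, $a_j+2$, $a_j+1$ of that clause the ranks $0$, $1$, $2$. For $a\ne a_j$, position $a$ then has higher rank than $a+1$.

By Lemma~\ref{le:register}, the fibre of (\ref{eq:clause}) consists of the six points $X_j^{a'}+Y_i^{b'}$. If $a=a_j$, we say that the comparison has type $Y$, and its set $V$ consists of the points with $b'=b$. Otherwise it has type $X$, and $V$ consists of the points for which the rank of $a'$ is at least that of $a$. Condition (a) holds in both cases, and (b) is vacuous.

Consider $r-p$, where $r$ is in one of these sets and $p$ is in the rest of its fibre. For type $X$, its part in the first gadget is $X_j^{a'}-X_j^{a''}$, where $a'$ has higher rank than $a''$. For type $Y$, its part in the second gadget is $Y_i^b-Y_i^{1-b}$, where $b$ is the value of $P_i$. By Lemma~\ref{le:register}, two such differences of the same type cannot be opposite. If differences of different types were opposite, both would be non-zero in both gadgets, so they would have the same $j$ and the same $i$. They would then come from the same comparison, which has only one type. This proves (c), and Lemma~\ref{le:fibre} applies.
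\end{proof}

All the profiles satisfy $|x|\le4m+2$. Taking the negation of one comparison (\ref{eq:clause}) as the query, and the others as $\Gamma$, proves the hardness part of Theorem~\ref{th:one}(i).

\subsection{One Class and Non-Strict Statements}

We reduce from the problem of finding a clique of size $h$ in a simple graph $G$ with vertices $0,\ldots,N-1$, where $3\le h\le N$. Only the negated query is now strict, so we work inside one fibre. The fibre will be a union of parallel segments, whose number is exponential in $k$. A witness cuts each segment at a threshold, and the thresholds name the vertices and edges of a clique.

To keep the segments independent we use intersecting codes \cite{CL}. We include the standard construction.

\begin{lemma}\label{le:code}
For $m\ge1$, one can construct in time $2^{O(m)}$ a binary linear code $D\subseteq\{0,1\}^{5m}$ with $2^m$ words such that, for codewords, $x+x'=y+y'$ over the integers implies $\{x,x'\}=\{y,y'\}$.
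\end{lemma}

\begin{proof}
For any two non-zero vectors of $\mathbb{F}_2^m$, possibly equal, a random linear form is $1$ on both with probability at least $1/4$. Choose $5m$ forms greedily, each covering at least a quarter of the pairs that are not yet covered. Since $4^m(3/4)^{5m}<1$, all pairs get covered. The forms thus define an injective linear map, and any two non-zero words of its image $D$ have a $1$ in a common position.

Suppose that $x+x'=y+y'$ and that $x$ differs from both $y$ and $y'$. Then there is a position $i$ with $y_i=y'_i=1-x_i$. This gives $x'_i=2-3x_i$, which is impossible.
\end{proof}

\paragraph{Defining the fibre:}
Let $m=\lceil\log\binom h2\rceil$, $d=5m$, $B=2^d$ and $R=2N^2$. Let $M$ be a $d\times d$ matrix of zeros and ones whose kernel modulo $2$ is $D$, and let $\ell(x)=\sum_i2^{i-1}x_i$. The coordinates are $x_i,\bar x_i,y_i$ for $i=1,\ldots,d$, two further coordinates $z,z'$, and those of two gadgets, each with register sizes $B$ and $B+1$. So $k=3d+10$.

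The map $\pi$ and the fibre $F$ are given by the equations
\[
x_i+\bar x_i=1,\qquad (Mx)_i+2y_i=2d,\qquad z+2z'=2R,
\]
and by two equations for each gadget: its first form equals $B(B+1)$, and its second form plus $\ell(x)$ equals $B$. The columns are distinct and non-zero.

A \emph{state} is a triple $\omega=(x,\sigma,\sigma')\in D\times\{0,1\}^2$. By Lemma~\ref{le:register}, $F$ has exactly one point $Q(\omega,j)$ for each state $\omega$ and each $j=0,\ldots,R$. In this point $z'=j$, and the gadgets hold $X^{\sigma}_{B-\ell(x)}$ and $X^{\sigma'}_{B-\ell(x)}$. Note that
\begin{equation}\label{eq:square}
Q((x,0,0),j_1)+Q((x,1,1),j_2)=Q((x,1,0),j_3)+Q((x,0,1),j_4)
\end{equation}
whenever $j_1+j_2=j_3+j_4$.

\paragraph{Allowed thresholds:}
Assign distinct codewords $x^{ab}$ to the pairs $1\le a<b\le h$, and call their states \emph{used}. The state $\omega=(x^{ab},1,0)$ \emph{represents} $a$, and labels each vertex $u$ by $t_\omega(u)=2+2Nu$. The state $\omega=(x^{ab},0,1)$ represents $b$, and has labels $t_\omega(u)=2+2u$. For these states, let $\Theta(\omega)$ be the set of labels. Also let
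\[
\Theta(x^{ab},0,0)=\{2\},\qquad
\Theta(x^{ab},1,1)=\{2+2Nu+2u' : u\text{ and }u'\text{ are adjacent}\}.
\]
All these numbers are even and lie between $2$ and $R$.

\paragraph{The construction of the system:}
For all used states $\omega$ and $\omega'$ we include:
\begin{itemize}
\item[(S1)] $Q(\omega,0)\approx Q(\omega',0)$ and $Q(\omega,R)\approx Q(\omega',R)$;
\item[(S2)] $Q(\omega,j-1)\preceq Q(\omega,j)$ for $j=1,\ldots,R$, and also the reverse comparison if $j\notin\Theta(\omega)$;
\item[(S3)] $Q(\omega,t_\omega(u))\approx Q(\omega',t_{\omega'}(u))$ for all vertices $u$, if $\omega$ and $\omega'$ represent the same index.
\end{itemize}
For one used state $\omega_0$ we add $Q(\omega_0,0)\prec Q(\omega_0,R)$. This is the negation of the query.

\begin{proposition}\label{pr:clique}
This system is realisable if and only if $G$ has a clique of size $h$.
\end{proposition}

\begin{proof}
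Take a witness, and let $U$ be its set for the negated query. By (S1) and (S2), each used state has a threshold $\theta(\omega)\in\Theta(\omega)$ such that $Q(\omega,j)\in U$ if and only if $j\ge\theta(\omega)$. Labels increase with the vertex. So (S3) gives vertices $u_1,\ldots,u_h$ such that $\theta(\omega)=t_\omega(u_a)$ whenever $\omega$ represents $a$.

Fix $a<b$, write $\theta_{\sigma\sigma'}$ for $\theta(x^{ab},\sigma,\sigma')$, and put
\[
t=\theta_{10}+\theta_{01}-2=2+2Nu_a+2u_b.
\]
If $\theta_{11}\ge t+2$, use (\ref{eq:square}) with $(j_1,j_2,j_3,j_4)=(1,t+1,\theta_{10},\theta_{01})$. If $\theta_{11}\le t-2$, use it with $(2,t-2,\theta_{10}-1,\theta_{01}-1)$. In each case two points of $U$ have the same sum as two points outside $U$, contrary to (C2). As $\theta_{11}$ and $t$ are even, they are equal. Hence $u_a$ and $u_b$ are adjacent.

Conversely, let $u_1,\ldots,u_h$ form a clique. Put $\theta(x^{ab},\sigma,\sigma')=2+2N\sigma u_a+2\sigma'u_b$, and put $\theta(\omega)=2$ for unused states. Let $V=\{Q(\omega,j):j\ge\theta(\omega)\}$. Condition (a) holds. All vectors in (S1)--(S3) lie in $F$, and adding a non-zero vector of $\N^k$ takes them out of $F$. So (b) only asks that $V$ respect (S1)--(S3) themselves, and it does.

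For (c), suppose that $r+r'=p+p'$ with $r,r'\in V$ and $p,p'\in F\setminus V$. By Lemma~\ref{le:code}, after exchanging $p$ and $p'$ if necessary, $r$ and $p$ have the same codeword $x$, and $r'$ and $p'$ have the same codeword $x'$.

If $x\ne x'$, then $r-p=p'-r'$ is zero in both gadgets, since a non-zero part would give $\ell(x)=\ell(x')$ by Lemma~\ref{le:register}. Then $r$ and $p$ have the same state, and so do $r'$ and $p'$. If $x=x'$, the register totals show that the values of $\sigma$ have the same sum on both sides, and likewise for $\sigma'$. For a fixed codeword, $\theta$ is an affine function of $\sigma$ and $\sigma'$.

In both cases, therefore, the quantity $j-\theta(\omega)$ has the same sum over $r,r'$ as over $p,p'$. But it is non-negative on $V$ and negative on $F\setminus V$. This contradiction proves (c), and Lemma~\ref{le:fibre} applies.
\end{proof}

Since $B\le h^{10}$, the instance can be built in time $N^{O(1)}$, with an absolute constant in the exponent, and $k=O(\log h)$. This proves the \conp-hardness in Theorem~\ref{th:one}(iii). An algorithm with running time $f(k)|I|^{2^{o(k)}}$ would decide the clique problem in time $f'(h)N^{h^{o(1)}}$ for a computable $f'$. Under ETH, that problem has no algorithm with running time $f'(h)N^{o(h)}$ \cite{CHKX}. This completes the proof of Theorem~\ref{th:one}(iii).

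\section{Certificates and Polynomial Algorithms}
\label{sec:upper}

We show that a realisable system has a witness with a short description. First we describe coherent sets by linear inequalities. Then we bound the region in which a witness has to be described. Throughout, $q$ is the least power of two with $q\ge k+1$, so that $q\le2k$.

\subsection{The Structure of Coherent Sets}

Even in the Boolean cube, $2$-asummability does not imply linear separability \cite{Muroga}. We show that it does so after passing to a residue class. This resembles the fact that the relations between the lattice points of a sufficiently dilated lattice polytope are generated by quadratic ones \cite{BGT}, although the proof does not use that result.

\begin{theorem}\label{th:structure}
Let $U\subseteq\N^k$ belong to a coherent family, and let $\Lambda$ be the set of points of $\N^k$ in one residue class modulo $q\Z^k$. Then $\Lambda\cap U$ and $\Lambda\setminus U$ have disjoint convex hulls.
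\end{theorem}

\begin{proof}
We begin with two observations. By (C2), an integer midpoint of two points of $U$ lies in $U$, and the same holds for the complement of $U$. Given $q$ points of $\Lambda$, not necessarily distinct, we can pair them off and take midpoints, obtaining $q/2$ points that are congruent modulo $q/2$. Repeating this shows that the mean of $q$ points of $\Lambda\cap U$ is in $U$, and that the mean of $q$ points of $\Lambda\setminus U$ is in $\N^k\setminus U$.

Secondly, if $p\in\Lambda\setminus U$ and $r\in\Lambda\cap U$, then $(r-p)/q$ is an ascent. Indeed, one of the $q$ equal steps from $p$ to $r$ enters $U$.

Suppose that the convex hulls meet. Then $0$ is a convex combination of such differences $r-p$. By Carath\'eodory's theorem, there are at most $k+1$ pairs $(p_i,r_i)$, and positive integers $n_i$, such that the ascents $v_i=(r_i-p_i)/q$ satisfy $\sum_in_iv_i=0$. Choose positive integers $m_i$ with sum $q$, and scale the $n_i$ so that $n_i\ge m_i$. By the first observation,
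\[
r^*=\frac1q\sum_im_ir_i\in U,\qquad p^*=\frac1q\sum_im_ip_i\notin U .
\]
We will walk from $r^*$ to $p^*$ inside $\N^k$ by adding one ascent at a time, which contradicts (C1).

For $\tau\in[0,1]$ and integers $g_i$, put $\varepsilon_i=\tau n_i-g_i$. Since $\sum_in_iv_i=0$,
\begin{equation}\label{eq:walk}
r^*+\sum_ig_iv_i=\frac1q\sum_i\bigl((m_i-\varepsilon_i)r_i+\varepsilon_ip_i\bigr).
\end{equation}
This integer point is non-negative if $0\le\varepsilon_i\le m_i$ for all $i$. Let $\tau$ increase from $0$ to $1$, and take $g_i=\min(\lfloor\tau n_i\rfloor,\ n_i-m_i)$. The inequalities then always hold. At a moment when $g_i$ increases, its old and new values give $\varepsilon_i=1$ and $\varepsilon_i=0$. Both are permitted, so simultaneous increases can be made one after another. The point (\ref{eq:walk}) is $r^*$ at $\tau=0$ and $p^*$ at $\tau=1$, as required.
\end{proof}

\subsection{Bounding a Witness}

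A family of sets is \emph{$T$-bounded in coordinate $j$} if lowering that coordinate to $T$, when it exceeds $T$, never changes membership in any of the sets. It is then also $T'$-bounded in that coordinate for every $T'\ge T$.

We bound the coordinates one at a time, as in Rackoff's analysis of vector addition systems \cite{Rackoff}, starting with the largest cost. Theorem~\ref{th:structure} limits the growth at each step.

Let $\Delta$ have $s$ strict comparisons, including the scale comparisons, and let all its vectors satisfy $|x|\le n$. Fix $j\in\{1,\ldots,k\}$, and suppose that $U_1,\ldots,U_s$ is a witness that is $T$-bounded in coordinates $j+1,\ldots,k$, where $T\ge4kn$ is a power of two. Call these coordinates \emph{high}. Let $x^H$ be obtained from $x$ by setting all other coordinates to zero. For $y\in\N^k$ with $y=y^H$, define
\[
\theta_i(y)=\min\{t\in\N: y+te_j\in U_i\},
\]
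with value $\infty$ if there is no such $t$. Raising costs preserves membership, so
\begin{equation}\label{eq:raise}
x\in U_i\quad\Longrightarrow\quad\theta_i(x^H)\le|x-x^H| .
\end{equation}

\begin{lemma}\label{le:gap}
There is a power of two $K\ge T$, with $\log K\le5sk^2q^k\log T$, such that no value $\theta_i(y)$ lies in $(K,2K]$.
\end{lemma}

\begin{proof}
By boundedness we need only consider $y$ with entries at most $T$. Fix $i$ and a residue class of $y$ modulo $q$, and put $R=T^{2k+1}$. We claim that this class has no points $y_1,\ldots,y_{k+1}$ whose values $t_l=\theta_i(y_l)$ are finite, exceed $T$, and satisfy $t_{l+1}\ge Rt_l$.

Suppose that it does. There are at most $k-1$ high coordinates, so the points are affinely dependent. By Cramer's rule there are integers $\lambda_l$, not all zero, with
\[
\sum_l\lambda_l=0,\qquad\sum_l\lambda_ly_l=0,\qquad|\lambda_l|\le k!\,T^k .
\]
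Let $h$ be the largest index with $\lambda_h\ne0$. We may assume that $\lambda_h>0$. Let $L$ be the sum of the positive $\lambda_l$, so that $4L\le4k\cdot k!\,T^k\le R$. Put
\[
y^*=\sum_{\lambda_l>0}\frac{\lambda_l}{L}\,y_l=\sum_{\lambda_l<0}\frac{|\lambda_l|}{L}\,y_l ,
\]
and let $\Lambda$ be the residue class in $\N^k$ that contains the $y_l$.

Each $t_l$ exceeds $T\ge2q$, so $[t_l,2t_l]$ contains a multiple $t'_l$ of $q$. Then $y_l+t'_le_j\in\Lambda\cap U_i$. Averaging over the indices with $\lambda_l<0$ shows that the convex hull of $\Lambda\cap U_i$ contains $y^*+t^*e_j$ for some $t^*\in[0,2t_{h-1}]$.

On the other hand, every $y_l$ lies in $\Lambda\setminus U_i$. So does $y_h+te_j$, where $t$ is the largest multiple of $q$ smaller than $t_h$; note that $t\ge t_h/2$. Averaging over the indices with $\lambda_l>0$ shows that the convex hull of $\Lambda\setminus U_i$ contains both $y^*$ and $y^*+(\lambda_ht/L)e_j$. Since $\lambda_ht/L\ge t_h/(2L)\ge2t_{h-1}$, it also contains $y^*+t^*e_j$. This contradicts Theorem~\ref{th:structure} and proves the claim.

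Now consider the intervals $(2^aT,2^{a+1}T]$ for $a\in\N$. The values for one $i$ and one residue class meet at most $k(\log R+1)\le4k^2\log T$ of them. Otherwise, taking every $(\log R+1)$-th interval that is met, starting with the first, would contradict the claim. Altogether at most $4sk^2q^k\log T$ intervals are met. Let $K$ be the left endpoint of the first interval that is not met.
\end{proof}

The gap allows us to treat all the larger thresholds as infinite.

\begin{lemma}\label{le:trim}
For this $K$, the sets $U'_i=\{x\in U_i:\theta_i(x^H)\le K\}$ form a witness for $\Delta$ that is $K$-bounded in coordinates $j,\ldots,k$.
\end{lemma}

\begin{proof}
Condition (a) follows from (\ref{eq:raise}), as $|d_i|\le n\le K$.

For (b), let $a\preceq b$ be in $\Delta$ and let $a+z\in U'_i$. Then $b+z\in U_i$. Also $a^H+z^H+Ke_j\in U_i$. Upward closure gives $a+z^H+Ke_j\in U_i$, and hence $b+z^H+Ke_j\in U_i$. By (\ref{eq:raise}), $\theta_i(b^H+z^H)\le n+K\le2K$. By the choice of $K$ this value is at most $K$, so $b+z\in U'_i$.

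For coherence, suppose that $r\in U'_i$, $p\notin U'_i$, $r'\in U'_l$, $p'\notin U'_l$ and $r+r'=p+p'$. The original family is coherent, so $p\in U_i$ or $p'\in U_l$. By symmetry, assume that $p\in U_i$. Then $\theta_i(p^H)$ exceeds $K$, and therefore exceeds $2K$. Thus $p^H+2Ke_j\notin U_i$, whereas $r^H+Ke_j\in U_i$. So $r^H-p^H-Ke_j$ is an ascent of the original family. Adding it to $(r')^H+Ke_j\in U_l$ gives $(p')^H\in U_l$, by (C1). Then $\theta_l((p')^H)=0$ and $p'\in U_l$. Hence $p'\in U'_l$, a contradiction.

Both conditions that define $U'_i$ are unchanged when a high coordinate is lowered to $K$. Finally, if $x_j\ge K$, then $x\in U'_i$ if and only if $\theta_i(x^H)\le K$. This gives boundedness in coordinate $j$.
\end{proof}

\begin{proposition}\label{pr:bounded}
If $\Delta$ is realisable, then it has a witness that is $T^*$-bounded in every coordinate, where
\[
\log T^*=(5sk^2q^k)^k\log(8kn).
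\]
\end{proposition}

\begin{proof}
Start with any witness, and with the least power of two $T\ge4kn$. Apply Lemmas~\ref{le:gap} and~\ref{le:trim} for $j=k,k-1,\ldots,1$, replacing $T$ by $K$ after each step.
\end{proof}

\subsection{An Algorithm for Consistency and Deduction}

\paragraph{Certificates:}
A \emph{certificate} gives one inequality $w\cdot x\ge w_0$ for each $i=1,\ldots,s$ and each residue class modulo $q\Z^k$. The coefficients are integers of absolute value at most $(k+1)!\,(T^*)^{k+1}$. A certificate therefore has
\begin{equation}\label{eq:bits}
O\bigl((5sk^2q^k)^{k+1}\log(8kn)\bigr)
\end{equation}
bits. It defines sets $U_1,\ldots,U_s$ as follows. To test whether $x\in U_i$, lower to $T^*$ all coordinates that exceed $T^*$, and test the inequality given for $i$ and for the residue class of the resulting point. The certificate is \emph{valid} if these sets form a witness.

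\begin{proposition}\label{pr:certificate}
A system is realisable if and only if it has a valid certificate. Validity can be checked in time $f(k)$ times a polynomial in the sizes of the system and the certificate, for a computable function $f$.
\end{proposition}

\begin{proof}
A valid certificate gives realisability by Lemma~\ref{le:witness}. Conversely, take the witness of Proposition~\ref{pr:bounded}. Fix $i$, and consider the points $x\in\{0,\ldots,T^*\}^k$ of one residue class. By Theorem~\ref{th:structure}, the linear constraints
\[
w\cdot x-w_0\ge0\quad(x\in U_i),\qquad w\cdot x-w_0\le-1\quad(x\notin U_i)
\]
have a real solution $(w,w_0)$. Cramer's rule, applied to a minimal face of the solution set, gives a solution whose entries are quotients of determinants with a common denominator. These determinants have order at most $k+1$ and integer entries of absolute value at most $T^*$. Multiplying by the absolute value of the denominator gives an integer solution within the required bound.

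Condition (a) can be checked directly. A failure of (b), or of (C2), consists of at most four points that satisfy linear relations and membership conditions. We try every choice of the sets and the comparison involved. For each point, we also try every choice of the coordinates that are lowered and of the residue class of the result. Each combined choice gives an integer linear program with $O(k)$ variables. By Lenstra's theorem \cite{Lenstra}, feasibility of such a program can be decided in time $f(k)$ times a polynomial in its size.
\end{proof}

\paragraph{Membership in \conp:}
Fix $k$. To certify that $\Gamma\cup\{\neg\varphi\}$ is consistent, guess the model $H$. For each statement, guess the first level on which its two alternatives have different costs; for a non-strict statement we may also guess that there is none. Form the system that requires equal costs on the earlier levels (on all levels if there is none) and the appropriate strict comparison on the guessed level. The statements are consistent if and only if this system is realisable for some guess.

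Here $n\le|\C|$ and $s\le|\Gamma|+k+1$, so (\ref{eq:bits}) is polynomial in $|I|$. We guess a certificate and check it using Proposition~\ref{pr:certificate}. This proves membership in \conp\ in Theorem~\ref{th:main} and in Theorem~\ref{th:one}(i).

\paragraph{The algorithm for one class:}
\begin{enumerate}
\item If $\Gamma\cup\{\neg\varphi\}$ has no strict statement, report that $\Gamma\not\models\varphi$.
\item Otherwise, form its system $\Delta$ and test every certificate for $\Delta$.
\item Report that $\Gamma\models\varphi$ if and only if none is valid.
\end{enumerate}
The algorithm is correct by Proposition~\ref{pr:certificate}. If $k$ and $s$ are fixed, (\ref{eq:bits}) is $O(\log|I|)$, so there are polynomially many certificates. If $\Gamma$ and $\varphi$ are non-strict then $s\le k+1$. Since $q\le2k$, the number of certificates is then at most $(8k|\C|)^{2^{O(k^2\log k)}}$. This proves Theorem~\ref{th:one}(ii).

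\subsection{Two Further Polynomial Cases}

The remaining parts of Theorem~\ref{th:main} follow by running the polynomial algorithm of \cite{WGO} on a short list of operations.

\begin{proposition}\label{pr:easy}
\textsc{Operation-Free Deduction} is polynomial for $k=1$. It is polynomial for every fixed $k$ if only strictly monotonic operations are admitted.
\end{proposition}

\begin{proof}
Let $n=|\C|$. An operation matters only through the way it orders the profiles with $|x|\le n$.

For $k=1$, the sequence $\val(je_1)$ increases strictly until it first repeats a value, and is constant from then on. The profiles are therefore ordered by $\min(j,t)$ for some $t\in\{1,\ldots,n\}$. This is the ordering given by the operation $\max(x,y,\min(x+y,t))$, so it suffices to try these $n$ operations.

Now let $\oplus$ be strictly monotonic. For profiles with $|x|,|y|\le n$, require $w\cdot(y-x)\ge1$ if $\val(x)<\val(y)$, and $w\cdot(y-x)\ge0$ if $\val(x)=\val(y)$. If these constraints had no solution, Farkas' lemma would give a list of true comparisons, at least one of them strict, whose left and right sides have the same sum $u$. Combining them would give $\val(u)<\val(u)$. So there is a solution. By Cramer's rule there is an integer one, with $0<w_1<\cdots<w_k\le k!\,n^k$.

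Conversely, every such $w$ orders profiles in the same way as the strictly monotonic operation $g^{-1}(g(x)+g(y))$, where $g$ is an increasing piecewise linear bijection of $\Qp$ with $g(j)=w_j$. We can therefore try every such $w$, replacing each cost $j$ by $w_j$ and using addition.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

For known groups of criteria, the tractability result of \cite{WGO} holds for each operation separately. We have shown that, unless $\textsf{P}=\np$, it holds for all operations together only on a two-point scale. The difficulty comes from weak monotonicity, which lets a difference between two combined costs disappear when further costs are added. Under the strict monotonicity assumed in \cite{GWO}, the operation can be left unknown on any fixed scale at polynomial cost.

In the classification of \cite{WGO}, allowing strict statements does not change the complexity. With one class and an unknown operation, it changes the problem from polynomial to \conp-complete. Witnesses explain this. Each strict statement brings its own threshold set, and on a fixed scale a bounded number of these sets can be described with logarithmically many bits.

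The proof of membership in \conp\ starts by guessing the model, so it applies equally when the groups are unknown, with or without a bound on their size. For the models with levels of size at most $t\ge2$ studied in \cite{WGO}, leaving the operation unknown on a fixed scale therefore keeps inference in \conp.

Two quantitative gaps remain, both for a single class. We have not determined the smallest scale on which strict statements make inference hard, and $k=10$ may well not be the smallest. For non-strict statements, we achieve degree $2^{O(k^2\log k)}$, while ETH excludes only degree $2^{o(k)}$. Theorem~\ref{th:structure} needs just $2^{O(k\log k)}$ inequalities for each set, so a better bound in Proposition~\ref{pr:bounded} would be the natural way to narrow this gap.

\end{document}
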